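\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}

\title{On the Size of the Algebraic Variable in Approximate Solutions of
Stochastic Differential Algebraic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a Stochastic Differential-Algebraic Equation (SDAE) has no solution, one
looks for a process that meets the constraint within $\epsilon$ on $[0,T]$,
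except with probability $\alpha$. We determine, up to constant factors, which
moments the algebraic variable $u$ of such a process can have. Two classes are
treated: linear equations with additive noise, and control-affine equations with
a uniform relative degree, bounded normal form coefficients and uncontrolled
non-degenerate noise. Apart from linear equations that are exactly solvable or
not approximable, each equation has an exponent $\gamma\in(0,2)$. For small
$\epsilon$ and $0\le\alpha\le1/2$, a nondecreasing sequence of bounds
$\|u(t)\|_q\le M_q$ can be met if and only if, up to a constant factor,
\[
\sum_{2\le q\le\log(1/(\alpha\epsilon))}\frac1q
\Big(\frac{q}{M_q^{\gamma}}\Big)^{1/(2-\gamma)}\le\epsilon .
\]
For $\alpha=0$ this is a test of Denjoy--Carleman type. It shows that
$\exp(c|u|^\gamma/\log^\theta(e+|u|))$ can have bounded expectation for some
$c>0$ exactly when $\theta>2-\gamma$. For $\alpha>0$ the least amplitude of $u$
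has order $\epsilon^{1-2/\gamma}\log^{1/\gamma}(1/(\alpha\epsilon))$. A local
lower bound on the drift is also proved for ill-posed equations, with no
structural assumption on the drift.\\
\textbf{Keywords:} completely high index SDAE, approximate solution, lower bound,
Carleman's condition, relative degree, state constraints.
\end{abstract}

\section{Introduction}
A controlled system that is driven by noise and must respect an operating
condition can be written as a stochastic differential equation coupled to an
algebraic equation. The control is then the algebraic variable of a Stochastic
Differential-Algebraic Equation (SDAE). Suthar and Raha \cite{SR} showed that such
an equation has no solution if the constraint and the noise are free of the
algebraic variable and the noise is not tangent to the constraint. They called
these equations ill-posed and proposed two substitutes for a solution. In the
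first, the residual of the constraint stays below $\epsilon$ with unit
probability. In the second, it may exceed $\epsilon$ with probability $\alpha$.
Both of their constructions become singular as $\epsilon\to0$. In this article we
ask how much better any other construction could be, and what is gained by
accepting the risk $\alpha$.

Much is known when control and noise both act on the first derivative of the
constraint. Lasry and Lions \cite{LL} studied the singular feedback that confines
a Brownian motion to a domain at least power cost, and Lise and Touzi \cite{LT}
recently gave a non-Markovian version. So, Clark and Fan \cite{SCF} discuss how
fast a feedback must blow up at the boundary. Lifshits and Setterqvist \cite{LS}
found the Markovian pursuit of a Wiener process within a strip that has least
energy, and Cai, Rosenbaum and Tankov \cite{CRT} proved asymptotic lower bounds for
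tracking with homogeneous costs. The optimization results among these concern one
cost functional at a time.

The closest earlier results on the whole distribution of the control come from
the study of positivity of densities. Scheutzow and von Weizs\"acker \cite{SW}
showed that, for convex $\psi$, integrability of $\psi$ of the modulus of the
logarithmic derivative forces a measure to be quasi-invariant exactly when
$\int^\infty s^{-2}\log\psi(s)\,ds=\infty$. The drift of a stationary scalar
diffusion with unit noise is half the logarithmic derivative of its law. So in that
case the qualitative threshold that we find for $\gamma=1$ is theirs. Positivity
under exponential integrability of the drift of a non-degenerate diffusion is
treated in \cite{BRS,BKRS}. We know of no sharp criterion of this kind when the
constraint has to be differentiated more than once, as in mechanical systems, nor
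of one that is quantitative in $\epsilon$, $\alpha$ and all moments together.

We consider equations whose noise coefficient does not depend on $u$, on a fixed
time interval, with $\epsilon$ small and $\alpha\le1/2$. The main results are the
following.
\begin{itemize}
\item An exponent $\gamma$ for linear SDAEs with additive noise and for regular
nonlinear SDAEs (definitions \ref{def:regular} and \ref{def:linear}). If the
control appears in the $r$-th derivative of a scalar constraint and the noise in
the $k$-th, $k\le r$, then $\gamma=(2k-1)/r$.
\item For these equations with $0<\gamma<2$, a lower bound on the moments of every
adapted algebraic variable, and a construction that attains it for all moments at
once, up to constants (proposition \ref{prop:main}).
\item For the same equations, the threshold for the tails of $u$ under unit
probability, and the order of its least $L^q$ norm and least amplitude
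(corollaries \ref{cor:unit} and \ref{cor:bounded}).
\item For equations that are ill-posed at the initial point, with arbitrary drift,
the fact that the drift of a local approximate solution with unit probability
violates Carleman's condition (proposition \ref{prop:local}).
\end{itemize}
Section \ref{sec:prelim} fixes the notation and section \ref{sec:exponent} defines
the exponent. The sufficient and the necessary condition are proved in section
\ref{sec:existence}. Section \ref{sec:cost} applies them to the two notions of
\cite{SR} and to the examples of that article. Section \ref{sec:conclusion}
contains concluding remarks.

\section{Preliminaries}\label{sec:prelim}
Let $W$ be a $d$-dimensional Wiener process with augmented filtration
$\{\mathcal F_t\}$, and fix $T>0$. We consider the completely high index SDAE
\begin{subequations}\label{eq:SDAE}
\begin{align}
dx&=f(x,u)\,dt+\sigma(x)\,dW_t,\qquad x(0)=x_0,\label{eq:SDE}\\
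0&=g(x),
\end{align}
\end{subequations}
where $x\in\RR^n$, $u\in\RR^m$, $g(x)\in\RR^p$ and $g(x_0)=0$. A noisy constraint
$g(x)+\int_0^t\Gamma(x)\,dW=0$ takes this form once the integral is added to the
state, as in \cite{SR}.

We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, and
$(Iz)(t)=\int_0^tz(s)\,ds$. The positive constants $c$ and $C$ may change from line
to line. Unless a subscript says otherwise, they depend only on the equation and on
$T$, and never on $\epsilon$, $\alpha$, $q$ or the sequence $M$ below. We say that
$\epsilon$ is \emph{small} if it is below a constant of this kind.

\begin{definition}
Let $\epsilon>0$ and $0\le\alpha\le1/2$. Let $u$ be progressively measurable with
integrable paths. Let $x$ be continuous and adapted, and suppose that it solves
\eqref{eq:SDE} up to $\tau\wedge T$, where
$\tau=\inf\{t\le T:|g(x(t))|\ge\epsilon\}$ and $\inf\emptyset=\infty$. We call
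$(x,u)$ an \textbf{$(\epsilon,\alpha)$-solution} if $\PP(\tau\le T)\le\alpha$.
\end{definition}

One may always put $u=0$ after $\tau$. The case $\alpha=0$ is approximation with
unit probability, and $\alpha>0$ is approximation with bounded probability. In
\cite{SR} the first notion also asks that $(x,u)$ solve a Markovian equation, a
requirement that is dropped in \cite[Definition 4.1]{SR2}. The second also asks that
the residual have mean zero. We impose neither requirement. Our lower bounds
therefore cover both notions, while our constructions are solutions in the present
sense.

\begin{definition}
A \textbf{profile} is a nondecreasing sequence $M=(M_q)_{q=2,3,\dots}$ in
$(0,\infty]$. A process $u$ \textbf{obeys} $M$ if $\sup_{t\le T}\|u(t)\|_q\le M_q$
for all $q$. It \textbf{obeys $M$ on average} if
$T^{-1}\int_0^T\|u(t)\|_q\,dt\le M_q$ for all $q$.
\end{definition}

For $0<\gamma<2$ put
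\begin{equation}\label{eq:S}
e_q=\Big(\frac q{M_q^\gamma}\Big)^{\frac1{2-\gamma}}
=\sqrt q\,\Big(\frac{\sqrt q}{M_q}\Big)^{\frac\gamma{2-\gamma}},\qquad
S_\gamma(M,N)=\sum_{2\le q\le N}\frac{e_q}q,\qquad
N(\epsilon,\alpha)=\log\frac1{\alpha\epsilon},
\end{equation}
with $N(\epsilon,0)=\infty$. Let $\cD_N$ be the set of those numbers $2,4,8,\dots$
that do not exceed $N$.

\begin{lemma}\label{lem:series}
Let $2\le N\le\infty$ and $S=S_\gamma(M,N)$. Then
$cS\le\sum_{q\in\cD_N}e_q\le CS$, and $e_q\le CS$ for $2\le q\le N$. Moreover,
$S_\gamma(M,\theta N)\le C_\theta S$ for $\theta\ge1$, and
$S_\gamma(\theta M,N)=\theta^{-\gamma/(2-\gamma)}S$ for $\theta>0$.
\end{lemma}
\begin{proof}
Since $M$ is nondecreasing, $e_{q'}\le(q'/q)^{1/(2-\gamma)}e_q$ for $q'\ge q$. Hence
\[
c\sum_{q\le q'<2q}\frac{e_{q'}}{q'}\le e_q\le C\sum_{q/2<q'\le q}\frac{e_{q'}}{q'},
\]
which gives the first two claims. Passing from $N$ to $\theta N$ adds at most
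$1+\log_2\theta$ dyadic terms, each at most $C_\theta$ times the last old one. The
final claim is immediate.
\end{proof}

The equations of this article will be reduced to a scalar model.

\begin{definition}
Let $K\ge1$. A real process $\xi(t)=\int_0^ta\,dW+\int_0^tb\,ds$, with progressively
measurable $a$ and $b$, is a \textbf{noise of size $K$} if $|a|\le K$ and
$\|b(t)\|_q\le K\sqrt q$ for all $t\le T$ and all real $q\ge2$. It is
\textbf{non-degenerate} if also $|a|\ge1/K$. For integers $1\le k\le r$, the
\textbf{$(r,k)$-chain} with input $v$ is
\begin{equation}\label{eq:chain}
y=I^rv+I^{k-1}\xi .
\end{equation}
\end{definition}

In statements about a chain the constants depend only on $r,k,K,T$, and we write
\[
H=k-\tfrac12,\qquad \beta=r-H,\qquad \gamma=\frac{2k-1}r,\qquad
\kappa_l(s)=\frac{s^{l-1}}{(l-1)!}\,\mathbf 1_{s>0}.
\]
Thus $H,\beta\ge1/2$, $\gamma/(2-\gamma)=H/\beta$ and
$I^{k-1}\xi(t)=\int_0^t\kappa_k(t-s)\,d\xi(s)$. A continuous martingale with bounded
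quadratic variation has Gaussian tails. With Minkowski's inequality this gives, for
deterministic $h$ and $q\ge2$,
\begin{equation}\label{eq:subgauss}
\Big\|\int_0^Th\,d\xi\Big\|_q\le C\sqrt q\,\|h\|_{L^2(0,T)} .
\end{equation}

The lower bounds combine Girsanov's theorem with H\"older's inequality, a device
familiar from Harnack inequalities for diffusions \cite{ATW}.

\begin{lemma}\label{lem:girsanov}
Let $B$ be a real $\{\mathcal F_t\}$-Wiener process and $h$ a bounded deterministic
function. Put $V(s)=\int_0^sh^2$ and $d\QQ=\exp(\int_0^Th\,dB-V(T)/2)\,d\PP$. Then
$B-Ih$ is a Wiener process under $\QQ$. For every $\mathcal F_s$-measurable $Y$ and
every $q>1$,
\[
\EE_\QQ|Y|\le\exp\Big(\frac{V(s)}{2(q-1)}\Big)\|Y\|_q .
\]
\end{lemma}
\begin{proof}
The first claim is Girsanov's theorem. The density of $\QQ$ on $\mathcal F_s$ is
lognormal, and its norm in $L^{q/(q-1)}$ is the displayed factor.
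\end{proof}

\section{Exponent of an SDAE}\label{sec:exponent}
We begin with nonlinear equations. Suppose that $f(x,u)=f_0(x)+G(x)u$, and put
\[
L\phi=D\phi\,f_0+\tfrac12\mathrm{Tr}(\sigma^TD^2\phi\,\sigma),\qquad
a_{i,l}=D(L^{l-1}g_i)\,\sigma .
\]
The next definition is a uniform version of the usual vector relative degree. Unlike
the stochastic relative degree of \cite{MS}, it allows the noise to appear before the
control does.

\begin{definition}\label{def:regular}
The SDAE is \textbf{regular} if $m=p$, $f=f_0+Gu$, and there are an open set
$\cO\ni x_0$, a number $\rho>0$ and integers $r_1,\dots,r_p\ge1$ with the following
properties.
\begin{enumerate}
\item The maps $f_0,G,\sigma,g$ are smooth near $\overline\cO$, the maps
$f_0,G,\sigma$ grow at most linearly on $\cO$, and $|g|\ge\rho$ on $\partial\cO$.
\item On $\cO$ we have $D(L^{l-1}g_i)G=0$ for $1\le l<r_i$. The matrix $R$ with rows
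$D(L^{r_i-1}g_i)G$ is invertible on $\cO$. The functions $R$, $R^{-1}$,
$w=(L^{r_i}g_i)_{i\le p}$ and $a_{i,l}$ for $l\le r_i$ are bounded on $\cO$.
\item The initial value is consistent: $L^lg_i(x_0)=0$ for $0\le l<r_i$.
\item Let $k_i$ be the least $l\le r_i$ with $a_{i,l}\not\equiv0$ on $\cO$, and let
$k_i=\infty$ if there is none. The \textbf{exponent}
\[
\gamma=\min_i\frac{2k_i-1}{r_i}
\]
is finite, and $\inf_\cO|a_{i,k_i}|>0$ for some $i$ that attains the minimum.
\end{enumerate}
\end{definition}

A regular SDAE has $0<\gamma<2$. Apply It\^o's formula to
$g_i,Lg_i,\dots,L^{r_i-1}g_i$ in turn. Until $x$ leaves $\cO$ we obtain
\begin{equation}\label{eq:normal}
g_i(x)=I^{r_i}v_i+I^{k_i-1}\xi_i,\qquad v=w(x)+R(x)u,\qquad
\xi_i=\sum_{l=k_i}^{r_i}I^{l-k_i}\int_0^\cdot a_{i,l}(x)\,dW .
\end{equation}
Here and below a term with an infinite index is absent. Suppose that the integrands
$a_{i,l}(x)$ are replaced, from the exit time or from an earlier stopping time on, by
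constant vectors of length at most one. By \eqref{eq:subgauss}, each $\xi_i$ is then a
noise whose size depends only on the SDAE and on $T$.

For linear equations no assumption on dimensions or on relative degree is needed.
Let $f=\mathsf Ax+\mathsf Bu$, $g=\mathsf Cx$ and $x_0=0$, and let $\sigma$ be
constant. We call such an SDAE \textbf{linear}. We use the Smith--McMillan form at
infinity \cite{VLK}. It provides square proper rational matrices
$\mathsf P,\mathsf Q$, with proper inverses, such that
\[
\mathsf P(s)\,\mathsf C(s-\mathsf A)^{-1}\mathsf B\,\mathsf Q(s)=
\begin{bmatrix}\mathrm{diag}(s^{-r_1},\dots,s^{-r_{p'}})&0\\0&0\end{bmatrix},
\qquad r_i\ge1 .
\]
Fix such a pair, and put $r_i=\infty$ for $p'<i\le p$. Write row $i$ of
$\mathsf P(s)\mathsf C(s-\mathsf A)^{-1}\sigma$ as $a_is^{-k_i}+O(s^{-k_i-1})$ as
$s\to\infty$, with $a_i\ne0$ and $k_i\ge1$. Put $k_i=\infty$ if the row vanishes.

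\begin{definition}\label{def:linear}
The \textbf{exponent} of a linear SDAE is
$\gamma=\min\{(2k_i-1)/r_i:k_i<\infty\}\in[0,\infty]$, with $\min\emptyset=\infty$.
\end{definition}

A proper rational matrix acts on functions on $[0,T]$ as a constant matrix plus a
causal convolution with a smooth kernel. This action preserves adaptedness and is
bounded in the supremum norm. By Minkowski's inequality it is also bounded in the
norms $\sup_t\|\cdot\|_q$ and $\int_0^T\|\cdot\|_q\,dt$, uniformly in $q$. For
$y=\mathsf Pg(x)$ and $v=\mathsf Q^{-1}u$, variation of constants gives
\begin{equation}\label{eq:linnormal}
y_i=I^{r_i}v_i+I^{k_i-1}\xi_i,\qquad \xi_i=a_iW+Ib_i ,
\end{equation}
where $b_i$ is the image of $W$ under a proper rational row. Hence $\xi_i$ is a
non-degenerate noise when $k_i<\infty$. By parity $\gamma\ne2$, and the next lemma
disposes of all values outside $(0,2)$.

\begin{lemma}\label{lem:trichotomy}
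A linear SDAE with $\gamma>2$ has an exact solution. A linear SDAE with $\gamma=0$
has no $(\epsilon,1/2)$-solution for small $\epsilon$.
\end{lemma}
\begin{proof}
If $\gamma>2$, then $k_i>r_i$ whenever $k_i<\infty$. Take
$v_i=-I^{k_i-1-r_i}\xi_i$ for these $i$, and let the other components of $v$ vanish.
Then $y=0$. If $\gamma=0$, some $i$ has $r_i=\infty$ and $k_i<\infty$. Then $y_i(T)$
is a non-degenerate Gaussian variable that does not depend on $u$, while
$|y_i(T)|\le C\epsilon$ on $\{\tau>T\}$.
\end{proof}

\section{Existence of approximate solutions with prescribed moments}
\label{sec:existence}
The following statement is the main result of the article.

\begin{proposition}\label{prop:main}
Let the SDAE \eqref{eq:SDAE} be regular, or linear with $0<\gamma<2$. There are
$c,C,\epsilon_0>0$, depending only on the SDAE and on $T$, such that the following
holds for all $0<\epsilon\le\epsilon_0$, all $0\le\alpha\le1/2$ and every profile $M$,
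with $N=N(\epsilon,\alpha)$.
\begin{enumerate}
\item[(i)] If $S_\gamma(M,N)\le c\epsilon$, there is an $(\epsilon,\alpha)$-solution
whose algebraic variable obeys $M$ and is an It\^o process up to $\tau\wedge T$.
\item[(ii)] If there is an $(\epsilon,\alpha)$-solution whose algebraic variable obeys
$M$ on average, then $S_\gamma(M,N)\le C\epsilon$.
\end{enumerate}
\end{proposition}

The terms of the series have a simple meaning. On an event of probability about
$e^{-q}$, the noise moves a chain by $\sqrt q\,\delta^H$ in time $\delta$. On such an
event the input can afford the size $M_q$, which moves the chain by $M_q\delta^r$. The
noise wins until these two quantities are equal, and their common value is $e_q$. The
proposition says that these losses add up over dyadic $q$, and that there is no other
loss.

\subsection{Sufficient condition}
Consider an $(r,k)$-chain and put $X=I^{k-1}\xi$, extended by zero to negative times.
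We look for a smooth adapted process $Z$ close to $X$, and take $v=-Z^{(r)}$. We split
$X$ into dyadic time scales and follow a scale only while it is unusually large. This
is the idea of wavelet thresholding \cite{DJ}. To make it both adapted and smooth, we
delay each scale, so that its large values are seen in advance.

Choose $\varphi\in C_c^\infty((1,2))$ with $\int\varphi=1$ and
$\int s^l\varphi(s)\,ds=0$ for $1\le l<k$. For $j\ge0$ put
\[
\ell_j=2^{-j},\qquad X_j(t)=\int\varphi(s)X(t-\ell_js)\,ds,\qquad
\Delta_j=X_{j+1}-X_j .
\]
Then $X_j\to X$ uniformly on $[0,T]$, and $\Delta_j(t)$ depends only on the path of
$\xi$ up to $t-\ell_j/2$.

The function $\Phi=\varphi*\kappa_k$ is smooth, vanishes on $(-\infty,1]$ and equals
$\kappa_k$ on $[2,\infty)$. By the stochastic Fubini theorem,
\[
X_j(t)=\ell_j^{k-1}\int\Phi\big((t-s)/\ell_j\big)\,d\xi(s).
\]
The same formula holds for $\Delta_j$ with $2^{1-k}\Phi(2\,\cdot)-\Phi$ in place of
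$\Phi$, and this function is supported in $[1/2,2]$. Also, $\Phi^{(l)}$ has compact
support for $l\ge k$. Therefore \eqref{eq:subgauss} gives, for $q\ge2$,
\begin{equation}\label{eq:levels}
\|\Delta_j^{(l)}(t)\|_q\le C\sqrt q\,\ell_j^{H-l}\quad(0\le l\le r+1),\qquad
\|X_j^{(l)}(t)\|_q\le C\sqrt q\,\ell_j^{H-l}\quad(l=r,r+1).
\end{equation}
The maximum of a function on an interval is at most its modulus at one point plus the
integral of the modulus of its derivative. So there is a constant $C_0$ such that
\begin{equation}\label{eq:max}
\Big\|\max_{|s-t|\le\ell_j/4}|\Delta_j(s)|\Big\|_q\le C_0\sqrt q\,\ell_j^H,
\qquad 0\le t\le T,\ q\ge2 .
\end{equation}

Fix a smooth probability density $\psi$ supported in $(-1/8,1/8)$. The construction is
given in table \ref{tab:steps}. It is a deterministic map from the path of $\xi$ to the
path of $v$, and it is the same map for all noises of size $K$. We call level $j$
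\emph{active} if $\chi_j$ is not identically zero on $[0,T]$.

\begin{table}[h!]
\hrule\vspace{0.5em}
\caption{Steps for constructing the input of an $(r,k)$-chain from $\epsilon$, $\alpha$
and $M$.}
\label{tab:steps}
\vspace{0.5em}\hrule
\begin{algorithmic}[1]
\STATE Put $N=N(\epsilon,\alpha)$. For $q\in\cD_N$ define $\delta_q$ by
$\sqrt q\,\delta_q^H=e_q+\epsilon/q$, and $j_q$ by $\delta_q\le\ell_{j_q}<2\delta_q$.
\STATE Put $j_*=\min_qj_q$. For $j\ge j_*$ put
$\nu_j=32r\sum_{q\in\cD_N}q\,(j-j_q+1)_+$ and $\lambda_j=3C_0\sqrt{\nu_j}\,\ell_j^H$.
\STATE Let $\zeta_j(t)=1$ if $\max_{|s-t|\le\ell_j/8}|\Delta_j(s)|>\lambda_j$, and
$\zeta_j(t)=0$ otherwise.
\STATE Put $\chi_j(t)=\int\psi(s)\,\zeta_j(t-\ell_js)\,ds$.
\STATE Put $Z=X_{j_*}+\sum_{j\ge j_*}\chi_j\Delta_j$ and $v=-Z^{(r)}$.
\end{algorithmic}
\hrule
\end{table}

\begin{lemma}\label{lem:upper}
Let $\epsilon$ be small, $N=N(\epsilon,\alpha)$ and $S_\gamma(M,N)\le\epsilon$. For
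every noise of size $K$, level $j$ is active with probability at most $C2^je^{-\nu_j}$,
and these bounds are summable. The process $v$ of table \ref{tab:steps} is adapted, has
smooth paths, and satisfies
\begin{enumerate}
\item[(a)] $\max_{[0,T]}|y|\le C\epsilon$ almost surely;
\item[(b)] $\|v(t)\|_q\le CM_q$ for $t\le T$ and integers $2\le q\le N$;
\item[(c)] $\PP(\max_{[0,T]}|v|>CM_{\lfloor N\rfloor})\le C\alpha\epsilon$ if $\alpha>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By lemma \ref{lem:series} and \eqref{eq:S},
\begin{equation}\label{eq:delta}
\sum_{q\in\cD_N}\sqrt q\,\delta_q^H\le C\epsilon,\qquad
\sqrt q\,\delta_q^{-\beta}\le M_q .
\end{equation}
In particular $\delta_q\le1$, so $j_q\ge0$. If $N=\infty$, then $j_q\to\infty$. Hence
every $\nu_j$ is finite.

We have $0\le\chi_j\le1$ and $|\chi_j^{(l)}|\le C\ell_j^{-l}$ for $l\le r+1$. Also,
$\chi_j(t)=1$ whenever $|\Delta_j(t)|>\lambda_j$. The function $\chi_j$ and all its
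derivatives vanish at $t$ outside the event
\[
E_j(t)=\Big\{\max_{|s-t|\le\ell_j/4}|\Delta_j(s)|>\lambda_j\Big\},
\]
and their values at $t$ depend only on $\xi$ up to $t-\ell_j/4$. Markov's inequality
and \eqref{eq:max} with exponent $\nu_j$ give $\PP(E_j(t))\le e^{-\nu_j}$. A union bound
over a grid of mesh at most $\ell_j/2$ shows that level $j$ is active with probability
at most $C2^je^{-\nu_j}$. This is summable because $\nu_j\ge64(j-j_*+1)$. By the
Borel--Cantelli lemma the sum defining $Z$ is almost surely finite on $[0,T]$. Thus $Z$
is smooth and adapted, and it vanishes near $t=0$.

It follows that $I^rv=-Z$ and $y=X-Z=\sum_{j\ge j_*}(1-\chi_j)\Delta_j$. Subadditivity
of the square root gives
\[
|y|\le\sum_{j\ge j_*}\lambda_j
\le C\sum_{q\in\cD_N}\sqrt q\sum_{j\ge j_q}\sqrt{j-j_q+1}\;\ell_j^H
\le C\sum_{q\in\cD_N}\sqrt q\,\delta_q^H\le C\epsilon .
\]
This is (a).

Let $q\in\cD_N$ and $l\in\{r,r+1\}$. By Leibniz's rule, the Cauchy--Schwarz inequality
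and \eqref{eq:levels} with exponent $16q$,
\[
\|(\chi_j\Delta_j)^{(l)}(t)\|_{8q}\le C\sqrt q\,\ell_j^{H-l}\,\PP(E_j(t))^{1/(16q)}
\le C\sqrt q\,\ell_j^{H-l}e^{-2r(j-j_q+1)_+}.
\]
These bounds increase geometrically for $j<j_q$. They decrease geometrically for
$j\ge j_q$, since $2^{l-H}\le2^{r+1/2}<e^{2r}$. Summing them, and adding the term
$X_{j_*}^{(l)}$, we get
\begin{equation}\label{eq:Zbound}
\|Z^{(l)}(t)\|_{8q}\le C\sqrt q\,\delta_q^{H-l}.
\end{equation}
Every integer $q'\in[2,N]$ lies in $[q,2q)$ for some $q\in\cD_N$. Hence
\eqref{eq:Zbound} with $l=r$ and \eqref{eq:delta} give
$\|v(t)\|_{q'}\le CM_q\le CM_{q'}$, which is (b).

For (c), let $q$ be the largest element of $\cD_N$, so that $8q>4N$. By
\eqref{eq:Zbound} for both values of $l$, the maximum of $|v|$ over an interval of
length at most $\delta_q$ has $L^{8q}$ norm at most $CM_q$. It therefore exceeds
$3CM_q$ with probability at most $e^{-4N}$. Since $\delta_q^H\ge\epsilon N^{-3/2}$ and
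$H\ge1/2$, we have $\delta_q\ge\epsilon^2N^{-3}$. The union bound over such intervals
is at most
$(T+1)\epsilon^{-2}N^3e^{-4N}\le C\epsilon^{-2}(\alpha\epsilon)^3\le C\alpha\epsilon$.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:main}(i)]
It is enough to show that $S_\gamma(M,N)\le\epsilon$ yields a
$(C_1\epsilon,\alpha)$-solution obeying $C_1M$, for some constant $C_1\ge1$. Indeed, we
can apply this to $\epsilon/C_1$ and $M/C_1$, and use lemma \ref{lem:series} together
with $N(\epsilon/C_1,\alpha)\le2N$.

So assume $S_\gamma(M,N)\le\epsilon$. For $q\le N$ we have $e_q\le C\epsilon\le1$, and
hence $M_q\ge\sqrt q$. The second formula for $e_q$ in \eqref{eq:S} now shows that
$S_{\gamma'}(M,N)\le\epsilon$ for every $\gamma'\in[\gamma,2)$. Thus lemma
\ref{lem:upper} applies to each component of \eqref{eq:normal} or \eqref{eq:linnormal}
with $k_i\le r_i<\infty$, and provides $v_i$.

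In the linear case there may be components with $r_i<k_i<\infty$. For these we take the
exact input of lemma \ref{lem:trichotomy}. It satisfies $\max|v_i|\le C\max|W|$, so
$\|\max|v_i|\|_q\le C\sqrt q$. As $M_q\ge\sqrt q$ for $q\le N$, this gives (b), and
Markov's inequality with exponent $\lfloor N\rfloor$ gives (c). Since $\gamma>0$, all
the remaining constraints have $k_i=\infty$, and we set the remaining inputs to zero.

If $\alpha>0$ and $M_{\lfloor N\rfloor}<\infty$, we clip each $v_i$ at the level
$U=CM_{\lfloor N\rfloor}$ of (c). That is, we replace it by $U\phi(v_i/U)$, where $\phi$
is smooth, $\phi(s)=s$ on $[-1,1]$ and $|\phi(s)|\le\min(|s|,2)$. This changes the path
of $v$ with probability at most $C\alpha\epsilon\le\alpha$. In all cases the resulting
$v$ obeys $CM$, and all chains stay within $C\epsilon$ with probability at least
$1-\alpha$. In the linear case $u=\mathsf Qv$ and $g(x)=\mathsf P^{-1}y$ finish the
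proof.

In the regular case we put $u=R(x)^{-1}(v-w(x))$. If $x$ leaves $\cO$, we freeze it and
set $u$ and the integrands in \eqref{eq:normal} to zero. Now $\xi$ depends on $x$, so we
must show that the closed loop has a solution. Let $\Psi$ be the map $\xi\mapsto v$ just
described. For large $J$, let $\Psi^J$ be the same map with the levels $j>J$ omitted.

The value $\Psi^J(\xi)(t)$ depends only on $\xi$ up to $t-\ell_J/4$. On each interval of
length $\ell_J/4$ the input is therefore a continuous path that is known at the left
endpoint. There the equation for $x$ has locally Lipschitz coefficients of linear growth
on $\cO$. Solving step by step gives a pathwise unique solution $(x^J,\xi^J)$ of the
loop closed by $\Psi^J$.

The size of the noises $\xi_i^J$ does not depend on $J$. By lemma \ref{lem:upper}, the
event $\Omega_J$ that no level $j>J$ is active for $\xi^J$ has probability tending to
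one. On $\Omega_J$ we have $\Psi^{J'}(\xi^J)=\Psi^J(\xi^J)$ for all $J'>J$. Consider a
step of length $\ell_{J'}/4$. The event that the solutions for $J$ and $J'$ agree before
this step and receive the same input during it is measurable at its left endpoint. On
this event they also agree during the step, by pathwise uniqueness. By induction they
agree almost surely on $\Omega_J$.

The sequence $(x^J,\xi^J)$ is thus almost surely eventually constant. Its limit is
adapted and, by the local property of stochastic integrals, solves the loop closed by
$\Psi$. Lemma \ref{lem:upper} applies to its noises. Outside an event of probability at
most $\alpha$ we get $|g(x)|\le C\epsilon<\rho$ up to the exit from $\cO$, so there is no
exit. Finally $|u|\le C(1+|v|)$ and $M_2\ge1$, so $u$ obeys $CM$. In both cases the
formula for $u$ shows that it is an It\^o process up to $\tau\wedge T$.
\end{proof}

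\subsection{Necessary condition}
We now push the noise by a sequence of ever shorter and stronger bursts, which
accumulate at one time $t$. An adapted input cannot react to bursts that have not yet
occurred. During the burst of energy $q$ it is therefore controlled by its $q$-th
moment alone, by lemma \ref{lem:girsanov}. Each burst then gains a distance of order
$e_q$.

\begin{lemma}\label{lem:lower}
Consider an $(r,k)$-chain with a non-degenerate noise of size $K$. Let $v$ be
progressively measurable with integrable paths, and let it obey $M$ on average. If
$\epsilon$ is small and $\PP(\max_{[0,T]}|y|\ge\epsilon)\le\alpha\le1/2$, then
$S_\gamma(M,N(\epsilon,\alpha))\le C\epsilon$.
\end{lemma}
\begin{proof}
Let $\tau$ be the first time at which $|y|\ge\epsilon$. Define the constants
\[
\vartheta=2^{-1/(4H)},\qquad \mu=\frac{13K^2k!}{1-\vartheta},\qquad
\eta=(6e^{2\mu^2})^{-2},\qquad \Lambda=\frac7{K\eta^H}.
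\]
We claim that, for every $q_1\in\cD_\infty$,
\begin{equation}\label{eq:claim}
\sum_{q\in\cD_{q_1}}e_q\ge\Lambda\epsilon\quad\Longrightarrow\quad
e^{-2\mu^2q_1}\le\frac{96}T\,\alpha\,(\Lambda\epsilon)^{1/H}.
\end{equation}
To prove this we may multiply $M$ by a factor at least one, and so assume that the sum
equals $\Lambda\epsilon$. When $M_q<\infty$, put $\delta_q=(\sqrt q/M_q)^{1/\beta}$.
Then
\[
e_q=\sqrt q\,\delta_q^H=M_q\delta_q^r .
\]

\emph{Step 1: separated time scales.} Let $\cS$ consist of those $q\in\cD_{q_1}$ for
which $e_q>0$ and $q^{-1/4}e_q\ge(q')^{-1/4}e_{q'}$ for all larger $q'\in\cD_{q_1}$. If
$e_q>0$, a maximizer $q'$ of $(q')^{-1/4}e_{q'}$ over $q'\in\cD_{q_1}$, $q'\ge q$,
belongs to $\cS$ and satisfies $e_q\le(q/q')^{1/4}e_{q'}$. Since
$(1-2^{-1/4})^{-1}<7$,
\[
\bar e:=\sum_{q\in\cS}e_q\ge\Lambda\epsilon/7,\qquad\text{so}\qquad
A:=K\eta^H\bar e\ge\epsilon .
\]
For $q<q'$ in $\cS$ we have $(q')^{1/4}\delta_{q'}^H\le q^{1/4}\delta_q^H$, and hence
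$\delta_{q'}\le\vartheta\delta_q$. Let $\delta$ be the largest $\delta_q$ with
$q\in\cS$. Then $\delta^H\le\bar e\le\Lambda\epsilon$, so $\delta\le\min(1,T/2)$ for
small $\epsilon$.

\emph{Step 2: the final time.} The averages over $t\in[T/2,T]$ of the two functions
\[
F(t)=\sum_{q\in\cS}(\eta\delta_q)^{r-1}\int_{t-\eta\delta_q}^t\|v(s)\|_q\,ds
\qquad\text{and}\qquad \PP(t-\eta\delta<\tau\le t)
\]
are at most $2\eta^r\bar e$ and $2\delta\alpha/T$, by Fubini's theorem. By Markov's
inequality we can fix $t\in[T/2,T]$ such that, with $t_0=t-\eta\delta$,
\begin{equation}\label{eq:goodtime}
F(t)\le6\eta^r\bar e,\qquad \PP(t_0<\tau\le t)\le6\delta\alpha/T .
\end{equation}

\emph{Step 3: the change of measure.} For $q\in\cS$ let $\delta_q^+=\delta_{q'}$, where
$q'$ is the next element of $\cS$, and let $\delta_q^+=0$ if there is none. The
intervals $J_q=(t-\eta\delta_q,\,t-\eta\delta_q^+]$ partition $(t_0,t]$ in the order of
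increasing $q$. Put
\[
h=\mu\sqrt{q/(\eta\delta_q)}\quad\text{on }J_q,\qquad h=0\quad\text{outside }(t_0,t].
\]
Then $V(s)=\int_0^sh^2\le2\mu^2q$ for $s\in J_q$. Since
$\delta_q^+\le\vartheta\delta_q$,
\begin{equation}\label{eq:push}
\frac1K\int_{t_0}^t\kappa_k(t-s)h(s)\,ds
\ge\frac{(1-\vartheta)\mu}{K\,k!}\sum_{q\in\cS}\sqrt q\,(\eta\delta_q)^H=13A .
\end{equation}
Let
\[
y_0=\int_0^{t_0}\kappa_r(t-s)v(s)\,ds+\int_0^{t_0}\kappa_k(t-s)\,d\xi(s)
\]
be the contribution of the past to $y(t)$. Let $\varsigma\in\{-1,1\}$ be its sign, with
$\varsigma=1$ if $y_0=0$. Define a Wiener process $B$ by $dB=|a|^{-1}a\,dW$ up to $t_0$
and $dB=\varsigma|a|^{-1}a\,dW$ afterwards. Let $\QQ$ be the measure of lemma
\ref{lem:girsanov}, and put $\tilde B=B-Ih$. Then $\QQ=\PP$ on $\mathcal F_{t_0}$, and
\begin{equation}\label{eq:holder}
\EE_\QQ|Y|\le e^{2\mu^2}\|Y\|_q\qquad
\text{if $s\in J_q$ and $Y$ is $\mathcal F_s$-measurable.}
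\end{equation}

\emph{Step 4: the constraint fails under $\QQ$.} By the choice of $\varsigma$ and by
\eqref{eq:push},
\[
|y(t)|\ge\varsigma\,(y(t)-y_0)=\int_{t_0}^t\kappa_k(t-s)\,|a|\,h\,ds+\mathcal R
\ge13A+\mathcal R,
\]
where
\[
\mathcal R=\varsigma\int_{t_0}^t\kappa_r(t-s)v\,ds
+\varsigma\int_{t_0}^t\kappa_k(t-s)b\,ds+\int_{t_0}^t\kappa_k(t-s)|a|\,d\tilde B .
\]
Apply \eqref{eq:holder} on each $J_q$ to the first two integrals, and the It\^o
isometry under $\QQ$ to the third. This gives
\[
\EE_\QQ|\mathcal R|\le e^{2\mu^2}F(t)
+e^{2\mu^2}K\sum_{q\in\cS}\sqrt q\,(\eta\delta_q)^k+K(\eta\delta)^H .
\]
The three terms are at most $6e^{2\mu^2}\eta^\beta\eta^H\bar e$,
$e^{2\mu^2}\eta^{1/2}A$ and $A$, respectively. By the choice of $\eta$, each is at most
$A$. Therefore $\QQ(|\mathcal R|\ge12A)\le1/4$.

We also have $\QQ(\tau\le t_0)=\PP(\tau\le t_0)\le1/2$. Outside these two events,
$\tau>t_0$ and $|y(t)|\ge A\ge\epsilon$. Hence $\QQ(t_0<\tau\le t)\ge1/4$. Lemma
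\ref{lem:girsanov} with exponent $2$ and \eqref{eq:goodtime} give
\[
\frac1{16}\le e^{V(t)}\,\PP(t_0<\tau\le t)\le e^{2\mu^2q_1}\,\frac{6\delta\alpha}T .
\]
As $\delta\le(\Lambda\epsilon)^{1/H}$, this proves \eqref{eq:claim}.

\emph{Step 5: conclusion.} If $\alpha=0$, the conclusion of \eqref{eq:claim} is false
for every $q_1$. So $\sum_{q\in\cD_\infty}e_q\le\Lambda\epsilon$. If $\alpha>0$, then,
because $1/H>1/k$, that conclusion implies for small $\epsilon$ that
\[
2\mu^2q_1\ge\log\frac1\alpha+\frac1H\log\frac1\epsilon-C\ge\frac{N(\epsilon,\alpha)}k .
\]
So $\sum_{q\in\cD_{N'}}e_q<\Lambda\epsilon$ for $N'=N(\epsilon,\alpha)/(3k\mu^2)$, and
$N'\ge2$ for small $\epsilon$. In both cases lemma \ref{lem:series} completes the proof.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:main}(ii)]
In the regular case take the index $i$ of condition 4 in definition \ref{def:regular},
and let $\epsilon<\rho$. Then \eqref{eq:normal} holds up to $\tau\wedge T$. After $\tau$
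replace $a_{i,k_i}$ by a fixed unit vector, and replace $v_i$ and the other $a_{i,l}$ by
zero. We obtain a chain with a non-degenerate noise that coincides with $g_i(x)$ on
$\{\tau>T\}$. Its input obeys $C(1+M)$ on average. Lemmas \ref{lem:lower} and
\ref{lem:series} give $S_\gamma(1+M,N)\le C\epsilon$. For small $\epsilon$ the term
$q=2$ forces $M_2\ge1$. Hence $1+M\le2M$, and $S_\gamma(M,N)\le C\epsilon$.

In the linear case continue $x$ after $\tau$ as a solution of \eqref{eq:SDE}, and take
an index $i$ that attains $\gamma$. For some constant $C_1\ge1$ we have
$\max|y_i|<C_1\epsilon$ on $\{\tau>T\}$, and $v_i$ obeys $C_1M$ on average. Apply lemma
\ref{lem:lower} to \eqref{eq:linnormal}, and then lemma \ref{lem:series}, using
$N(C_1\epsilon,\alpha)\ge N/2$.
\end{proof}

\section{Cost of approximate solutions for completely high index SDAEs}\label{sec:cost}
\subsection{Approximation with unit probability}
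For $\alpha=0$ the series in proposition \ref{prop:main} is infinite, and it may
diverge. Some growth rates of the moments are then excluded, whatever constant is put
in front of them.

\begin{corollary}\label{cor:unit}
Let the SDAE be regular, or linear with $0<\gamma<2$, and let $\epsilon$ be small.
\begin{enumerate}
\item[(i)] An $(\epsilon,0)$-solution obeying a constant multiple of a given profile
$M$ exists if and only if $S_\gamma(M,\infty)<\infty$. For $\gamma=1$ this condition
reads $\sum_q1/M_q<\infty$.
\item[(ii)] Let $\theta\ge0$. An $(\epsilon,0)$-solution with
\[
\sup_{t\le T}\EE\exp\Big(\frac{c_1|u(t)|^\gamma}{\log^\theta(e+|u(t)|)}\Big)<\infty
\quad\text{for some }c_1>0
\]
exists if and only if $\theta>2-\gamma$.
\end{enumerate}
\end{corollary}
\begin{proof}
A convergent series can be made smaller than $c\epsilon$ by multiplying $M$ by a
constant. So (i) follows from proposition \ref{prop:main}.

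For (ii), put $\omega(s)=s^\gamma/\log^\theta(e+s)$ and
$M_q=(q\log^\theta q)^{1/\gamma}$. Up to constants depending on $\gamma$ and $\theta$,
the number $\omega(M_q)$ equals $q$, and $\omega(zM_q)$ is at least $z^{\gamma/2}q$ for
$z\ge1$. Hence $\sup_s s\,e^{-c_1\omega(s)/q}=O(M_q)$, and the exponential bound implies
that $u$ obeys a multiple of $M$. Conversely, if $u$ obeys $C_1M$, then
$\PP(|u(t)|>3C_1M_q)\le e^{-q}$ for all $q$, which gives the exponential bound for small
$c_1$. Finally,
$S_\gamma(M,\infty)=\sum_qq^{-1}(\log q)^{-\theta/(2-\gamma)}$.
\end{proof}

For $\gamma=1$, statement (i) says that the admissible profiles are exactly those that
violate Carleman's condition $\sum1/M_q=\infty$. The necessity of this needs no
regularity. It holds for an arbitrary drift and for the local solutions of \cite{SR}.

\begin{proposition}\label{prop:local}
Let $f$ be measurable. On a closed ball centred at $x_0$ let $g$ be $C^2$ and $\sigma$
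continuous. Suppose that the SDAE is ill-posed at $x_0$, that is,
$Dg(x_0)\sigma(x_0)\ne0$. Let $(x,u)$ be adapted and solve \eqref{eq:SDE} up to
$\zeta\wedge T$, where $\zeta$ is the first time that $x$ reaches the boundary of the
ball. Suppose that $|g(x)|\le\epsilon$ on $[0,\zeta\wedge T]$ almost surely, and put
\[
F_q=\sup_{t\le T}\|f(x(t),u(t))\mathbf 1_{t<\zeta}\|_q .
\]
Then $\sum_{q\ge2}(1+F_q)^{-1}\le C\epsilon$ for small $\epsilon$. The constants depend
only on $g$, $\sigma$, $T$ and the ball. In particular,
$\sup_{t\le T}\EE\exp(c_1|f(x(t),u(t))|\mathbf 1_{t<\zeta})=\infty$ for every $c_1>0$.
\end{proposition}
\begin{proof}
Shrinking the ball only decreases $F_q$. So we may assume that $a=Dg_i\,\sigma$
satisfies $|a|\ge c_0>0$ on the ball, for some $i$. Let $\Lambda\ge1$ be a constant to be
chosen, and suppose that a partial sum of the series is at least $\Lambda^2\epsilon$.
Then there are finite numbers $m_q\ge1+F_q$, $2\le q\le q_1$, with
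$\sum1/m_q=\Lambda^2\epsilon$.

Starting at time $0$, lay out consecutive intervals of lengths $(\Lambda m_q)^{-2}$ for
$q=2,\dots,q_1$. They end at a time $t_1\le\epsilon\le T$. Put $h=\Lambda m_q$ on the
interval with index $q$, and $h=0$ after $t_1$. Then $\int h=\Lambda\epsilon$, and
$V\le q-1$ on the interval with index $q$.

Let $dB=|a|^{-1}a\,dW$, with $a$ evaluated at $x(t\wedge\zeta)$, and let $\QQ$ be as in
lemma \ref{lem:girsanov}. That lemma gives
\[
\EE_\QQ\int_0^{\zeta\wedge t_1}(1+|f|)\,ds
\le\sqrt e\sum_qm_q(\Lambda m_q)^{-2}\le2\epsilon .
\]
Under $\QQ$ the process $W$ has drift $ha^T/|a|$. Thus
$\EE_\QQ|x(\zeta\wedge t_1)-x_0|\le C(\Lambda\epsilon+\sqrt\epsilon)$. Once $\Lambda$ is
fixed, this gives $\QQ(\zeta\le t_1)\le1/2$ for small $\epsilon$. Since $\QQ$ is
equivalent to $\PP$, It\^o's formula yields
\[
\epsilon\ge\EE_\QQ\,g_i(x(\zeta\wedge t_1))\ge\tfrac12c_0\Lambda\epsilon-C\epsilon,
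\]
where $C$ does not depend on $\Lambda$. This is false for $\Lambda>2(C+1)/c_0$. For the
last claim, a bounded exponential moment would give $F_q=O(q)$, and the series would
diverge.
\end{proof}

\subsection{Approximation with bounded probability}
For $\alpha>0$ the series is finite, and a bounded algebraic variable becomes possible.

\begin{corollary}\label{cor:bounded}
Let the SDAE be regular, or linear with $0<\gamma<2$. Let $\epsilon$ be small,
$0\le\alpha\le1/2$ and $q\in\{2,3,\dots,\infty\}$. The infimum of
$\sup_{t\le T}\|u(t)\|_q$ over all $(\epsilon,\alpha)$-solutions lies between two
constant multiples of
\[
\epsilon^{1-2/\gamma}\,\min\Big(q,\ \log\frac1{\alpha\epsilon}\Big)^{1/\gamma}.
\]
The constants do not depend on $q$, $\epsilon$ or $\alpha$.
\end{corollary}
\begin{proof}
The bound $\sup_t\|u(t)\|_q\le U$ says that $u$ obeys the profile that equals $U$ up to
index $q$ and is infinite afterwards. For this profile $S_\gamma(M,N)$ is comparable to
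$(\min(q,N)/U^\gamma)^{1/(2-\gamma)}$. Apply proposition \ref{prop:main}.
\end{proof}

Together with lemma \ref{lem:trichotomy}, the corollary shows that an exponent
$\gamma<2$ of a linear SDAE does not depend on the choice of $\mathsf P$ and
$\mathsf Q$.

\begin{remark}
For $dx=u\,dt+dW$ and $g(x)=x$, the method of \cite[Section 5.2]{SR} takes $u=-bx$ with
$b=1/(2\epsilon^2\alpha)$. If a gain $b$ achieves
$\PP(\max_{[0,T]}|x|>\epsilon)\le\alpha$, it gives a $(2\epsilon,\alpha)$-solution with
$|u|\le2b\epsilon$ up to $\tau$. Corollary \ref{cor:bounded} with $q=\infty$ then
requires $b\ge c\,\epsilon^{-2}\log(1/(\alpha\epsilon))$. So the stated gain is too small
when $\alpha\le1/2$ is fixed and $\epsilon\to0$. The derivation in \cite{SR} equates the
probabilities of the events $\{\sup_se^{bs}|x(s)|>e^{bT}\epsilon\}$ and
$\{\sup_s|x(s)|>\epsilon\}$, but the first is only contained in the second. This does not
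contradict the existence of some suitable gain.
\end{remark}

\subsubsection{Examples}
\textbf{\textit{Example 1.}} The first example of \cite{SR} is
\[
dx_1=(x_1+x_1^2+u)\,dt+0.2\,dW,\qquad dx_2=dt,\qquad 0=2x_1-x_1^3-0.5\sin4x_2,
\]
with $x_0=0$. It is regular with $\cO=\{|x_1|<1/2\}$, $\rho=3/8$ and
$R=2-3x_1^2\ge5/4$. Here $r=k=1$.

\medskip\noindent
\textbf{\textit{Example 2.}} In the second example of \cite{SR}, a particle in the plane
with position $x$ and velocity $z$ has to follow a curve:
\[
dx=z\,dt,\qquad dz=(u-5x/|x|^3)\,dt+\sigma\,dW,\qquad 0=x-\phi(t).
\]
Here $\sigma\ne0$ is constant,
$\phi(t)=4(\cos\frac{3t}4,\sin\frac{3t}4)-3(\cos t,\sin t)$, $x(0)=(1,0)$ and $z(0)=0$.
Add time to the state. Since $|\phi|\ge1$, the equation is regular with
$\cO=\{|x-\phi(t)|<1/2\}$, and the exponent is attained with $r=k=2$. The least root
mean square force is therefore of order $\epsilon^{-1/3}$.

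In \cite{SR} this problem is solved by keeping the velocity error below $\epsilon/T$.
The gravitational force stays bounded while this is done, so lemma \ref{lem:lower}
applies to a noisy component of $z-\phi'$ with $r=k=1$. Every method based on that
reduction thus needs a root mean square force of at least $c/\epsilon$.

\medskip\noindent
\textbf{\textit{Example 3.}} A free particle $dx=z\,dt$, $dz=u\,dt$ starts at rest at the
origin and is subject to the noisy constraint $0=x+W$. This is a linear SDAE with $r=2$
and $k=1$. Longer chains of integrators give every exponent $(2k-1)/r$ with $k\le r$.

\begin{table}[h!]
\centering
\caption{Optimal orders in the examples, with $N=\log(1/(\alpha\epsilon))$.}
\vspace{0.5em}
\begin{tabular}{ccccc}
\hline
Example & $\gamma$ & root mean square & amplitude &
range of $\theta$ in corollary \ref{cor:unit}\\
\hline
1 & $1$ & $\epsilon^{-1}$ & $\epsilon^{-1}N$ & $\theta>1$\\
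2 & $3/2$ & $\epsilon^{-1/3}$ & $\epsilon^{-1/3}N^{2/3}$ & $\theta>1/2$\\
3 & $1/2$ & $\epsilon^{-3}$ & $\epsilon^{-3}N^{2}$ & $\theta>3/2$\\
\hline
\end{tabular}
\end{table}

\subsection{Comparison of the two notions}
By corollary \ref{cor:bounded}, accepting a risk $\alpha\le1/2$ lowers the optimal $L^q$
norm by at most a constant factor as long as $q\le\log(1/(\alpha\epsilon))$. In
particular, the two notions have the same order of energy. They differ only in the higher
moments. These can stay bounded when $\alpha>0$, but they cannot even be
$O(q^{1/\gamma})$ when $\alpha=0$, although each of them separately can be of that
order. This last obstruction is caused by adaptedness, as the next statement shows.

\begin{proposition}
For every $(r,k)$-chain and every $\epsilon>0$ there is a measurable input $v$, not
required to be adapted, such that $\max_{[0,T]}|y|<\epsilon$ almost surely and
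$\sup_t\|v(t)\|_q\le C_\epsilon\,q^{1/\gamma}$ for all $q\ge2$.
\end{proposition}
\begin{proof}
Let $J$ be the least $j$ with $\max_{[0,T]}|X-X_j|<\epsilon$, and put $v=-X_J^{(r)}$.
Then $y=X-X_J$. Cover $[0,T]$ by $C2^j$ intervals in \eqref{eq:max}, and sum over the
levels from $j$ on. For $q\ge4$ this gives
$\|\max_{[0,T]}|X-X_j|\|_q\le C\sqrt q\,\ell_j^{H-1/q}$. Markov's inequality with
$q=c\epsilon^2\ell_j^{-2H}$, for large $j$, yields
$\PP(J\ge j)\le C_\epsilon\exp(-c_\epsilon\ell_j^{-2H})$. By \eqref{eq:levels} and the
Cauchy--Schwarz inequality,
\[
\|v(t)\|_q\le C_\epsilon\sqrt q\sum_{j\ge0}\ell_j^{-\beta}
\exp\Big(-\frac{c_\epsilon\ell_j^{-2H}}{2q}\Big)
\le C_\epsilon\,q^{\frac12+\frac\beta{2H}}=C_\epsilon\,q^{1/\gamma}.\qedhere
\]
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}
For regular SDAEs, and for linear SDAEs with $0<\gamma<2$, one number decides how small
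the algebraic variable of an approximate solution can be. It fixes the dependence on the
tolerance, on the risk and on the order of the moment. No adapted method improves on the
construction of table \ref{tab:steps} by more than constant factors.

We have not identified the best constants. The solutions constructed here use the past of
the state, and we have not shown that a memoryless feedback does equally well. Equations
in which the algebraic variable enters the noise coefficient are not covered, since there
the control may switch the noise off.

\end{document}
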